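# An Exponential Lower Bound for Steepest Descent on BS-Convex Functions and a Tight Bound for the Separable Case

Claude

*Autonomous unpublished manuscript*

**Abstract** For a separable convex function on an integral bisubmodular polyhedron, a point is optimal if no feasible point within $L_1$-distance two is better. We determine how much is lost by always moving to the best such point. In the separable case this rule takes at most $\lfloor 3d/2\rfloor$ iterations from distance $d$ to the optimal set, and the bound is attained for every odd $d$. The same optimality criterion holds for the larger class of BS-convex functions. There the rule can take $2^n/n^{O(1)}$ iterations on $\{0,1\}^n$, without ties and from distance three; the function values needed for this are doubly exponential in $n$. A lower bound of the same form holds for steepest descent in every fixed $L_p$-norm with $p>1$. For $p=1$, every run follows a shortest path to a nearest minimizer.

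## 1. Introduction

Ando, Fujishige and Naitoh [1] minimized a separable convex function $w$ over an integral bisubmodular polyhedron by a greedy algorithm, and extended it to finite jump systems in [2]. The algorithm moves from $x$ to $x+s$ or $x+s+s'$, where $s$ and $s'$ are signed unit vectors. They point out that it ranks a double move by $w(x+s)$ rather than by the value reached, and they prove that the chosen step $s$ leads toward an optimal solution [1, Theorems 5.1 and 5.2]. They also prove that a point with no better feasible point within $L_1$-distance two is optimal [1, Corollary 4.2]. Minamikawa [12] showed that a refinement of their algorithm follows a shortest path to a nearest optimal solution, while the original need not.

The optimality criterion suggests a simpler rule, called best improvement: move to the best point within distance two. Let $d$ be the initial $L_1$-distance to the optimal set. For M-convex functions this rule takes exactly $d/2$ iterations (Shioura [16], Minamikawa and Shioura [13]). For M$^\natural$-convex functions it takes at most $d$, although a tie may lead it off a shortest path (Murota and Shioura [15]).

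The corresponding functions for bisubmodular polyhedra are the BS-convex functions of Fujishige [6]. On $\{0,1\}^n$ they are the valuated $\Delta$-matroids of Cheung, Chin, Liu and Vinzant [4]. Recently, Iwamasa [9] treated them as M-convex functions of type B and showed that local optimality implies global optimality. One may therefore ask whether steepest descent remains efficient in this class.

We show that the answer depends on how a double move is weighed against a single one. Let $G(\theta)$ be the steepest descent algorithm that multiplies the gain of a double move by $\theta>0$. Best improvement is $G(1)$.

* **$\theta=1/2$.** Every run is a shortest path to a nearest minimizer. This holds for every function with finite domain for which the criterion of [1] survives the addition of separable convex functions, and so for BS-convex functions (Theorem 3.1).
* **Separable convex functions on finite jump systems, $1/2<\theta\le1$.** There are at most $\lfloor 3d/2\rfloor$ iterations. This is attained on an integral bisubmodular polyhedron for every odd $d$ (Theorems 4.1 and 4.2).
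* **BS-convex functions on $\{0,1\}^n$, fixed $\theta\ne1/2$.** There can be $2^n/n^{O(1)}$ iterations with $d=O(1)$. For $\theta>1/2$ this holds for every run from the given initial point. For $\theta<1/2$ we prove it only under unfavorable tie-breaking (Theorem 6.1).
* **BS-convex functions from $\{0,1\}^n$ to $\{0,\dots,K\}$, fixed $\theta\in(1/2,1]$.** The worst case is $\Theta(n\log K)$ iterations when $n^2\le K\le 2^{2^{n/34}}$ (Theorem 6.2).

Exponentially long steepest paths are known for unimodal functions (Horn, Goldberg and Deb [8]) and for valued constraint problems (Cohen, Cooper, Kaznatcheev and Wallace [5]). We borrow from [8] the idea of guiding the search along a long path, and we use paths of large spread as in the theory of circuit codes [10, 11]. The new difficulty is that a BS-convex function must remain free of non-global local minima after *any* linear function is added. Section 5 gives a construction with this property.

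## 2. Definitions

Let $E$ be a set of $n$ elements, and write $\|\cdot\|$ for the $L_1$-norm. A *step* is a signed unit vector. We write $\mathrm{St}(x,y)$ for the set of steps $s$ with $\|x+s-y\|=\|x-y\|-1$. A nonempty set $F\subseteq\mathbf Z^E$ is a *jump system* if it satisfies

**(2-SA)** If $x,y\in F$, $s\in \mathrm{St}(x,y)$ and $x+s\notin F$, then $x+s+s'\in F$ for some $s'\in\mathrm{St}(x+s,y)$.

As in [1], an *integral bisubmodular polyhedron* is the set of integer points satisfying $x(X)-x(Y)\le f(X,Y)$ for all disjoint $X,Y\subseteq E$, where $f$ is an integer-valued bisubmodular function. We write $\mathrm{Co}(F)$ for the convex hull of $F$. We use the following known facts.

**Theorem 2.1:**

(a) ([3]) *The integral bisubmodular polyhedra are exactly the finite jump systems $F$ with $F=\mathrm{Co}(F)\cap\mathbf Z^E$.*

(b) ([1, 2]) *Let $w$ be separable convex and $F$ a finite jump system. Then $x\in F$ minimizes $w$ over $F$ if $w(x)\le w(y)$ for all $y\in F$ with $\|y-x\|\le2$.*

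(c) ([7]) *If $F$ is an integral bisubmodular polyhedron and $B$ is a box with integer bounds, then $\mathrm{Co}(F)\cap B=\mathrm{Co}(F\cap B)$.*

(d) (see [4, Section 1]) *A nonempty $F\subseteq\{0,1\}^E$ is a jump system if and only if every edge of $\mathrm{Co}(F)$ has $L_1$-length at most two.*

Throughout, $g:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$ has a finite nonempty effective domain $\mathrm{dom}\,g$. A *move* from $x$ leads to a point $y\in\mathrm{dom}\,g$ with $\|y-x\|=1$ (a *single* move) or $\|y-x\|=2$ (a *double* move). Its *gain* is $g(x)-g(y)$, and its *slope* is the gain divided by $\|y-x\|$. A *local minimizer* is a point of $\mathrm{dom}\,g$ from which no move has positive gain. Put
$$d(x)=\min\{\|x-z\| : z\in\arg\min g\}.\tag{2.1}$$

The function $g$ is *BS-convex* if $\arg\min(g+p)$ is an integral bisubmodular polyhedron for every linear function $p$. We allow real values, as in [9]. The functions of Section 5 are integer-valued, as in [6].

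Consider the following property.

**(LG)** For every separable convex function $w$, every local minimizer of $g+w$ is a minimizer of $g+w$.

By Theorem 2.1(b), a separable convex function restricted to a finite jump system satisfies (LG).

**Proposition 2.2:** *Every BS-convex function satisfies (LG). The converse holds if $\mathrm{dom}\,g\subseteq\{0,1\}^E$.*

Proof: Let $g$ be BS-convex. Let $\bar g$ be its convex closure, and let $\bar w$ be the coordinate-wise linear interpolation of $w$ between integers. By Theorem 2.1(a), $\bar g+\bar w$ agrees with $g+w$ on $\mathbf Z^E$. If $x$ does not minimize $g+w$, then $\bar g+\bar w$ takes smaller values arbitrarily close to $x$.

Finitely many polytopes $\mathrm{Co}(F)\cap B$ cover $\mathrm{Co}(\mathrm{dom}\,g)$, where $F=\arg\min(g+p)$ for some $p$ and $B$ is an integral unit box. One of them contains both $x$ and a better point, and $\bar g+\bar w$ is affine on it. By Theorem 2.1(c) it is the convex hull of $F\cap B$, which satisfies (2-SA). Theorem 2.1(b) now gives a move from $x$ of positive gain.

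Conversely, suppose that $\mathrm{dom}\,g\subseteq\{0,1\}^E$ and (LG) holds. Let $[x,z]$ be an edge of $\mathrm{Co}(\arg\min(g+p))$. Perturb $p$ so that $x$ and $z$ are the only minimizers. Perturb it again so that $z$ is the best point and $x$ is the second best. Then (LG) forces $\|x-z\|\le2$. Hence $g$ is BS-convex by Theorem 2.1(d) and (a). □

## 3. A Family of Greedy Algorithms

Fix $\theta>0$. The *score* of a single move is its gain, and the score of a double move is $\theta$ times its gain.

**Algorithm $G(\theta)$**

**Input:** a point $x\in\mathrm{dom}\,g$.

**Output:** a local minimizer of $g$.

**Step 1:** If no move from $x$ has positive gain, then stop.

**Step 2:** Make a move of maximum score, call the new point $x$, and go to Step 1.

(End)

An *iteration* is an execution of Step 2. Under (LG) the output is a minimizer. On $\{0,1\}^E$, the choice $\theta=2^{-1/p}$ gives steepest descent in the $L_p$-norm, for $1\le p\le\infty$.

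We call a move *steepest* if its slope is positive and maximum, that is, if $G(1/2)$ may choose it. We analyze $G(1/2)$ by penalizing the distance from the initial point. For M-convex functions, the connection between steepest descent and this distance is due to Shioura [16].

**Theorem 3.1:** *Let $g$ satisfy (LG), and let $x^0,\dots,x^T$ be any run of $G(1/2)$. Then $x^T$ minimizes $g$, and*
$$\sum_{i=1}^T\|x^i-x^{i-1}\|=\|x^T-x^0\|=d(x^0).\tag{3.1}$$

Proof: Put $g_\lambda(z)=g(z)+\lambda\|z-x^0\|$. We show by induction that each $x^i$ minimizes $g_\lambda$ for some $\lambda>0$. For $i=0$ any large $\lambda$ will do.

Let $x=x^i$ with $i<T$. Let $\lambda$ be the least nonnegative number for which $x$ minimizes $g_\lambda$. Since $x$ does not minimize $g$, we have $\lambda>0$. For each $\lambda'\in[0,\lambda)$, (LG) gives a move from $x$ that decreases $g_{\lambda'}$. One such move, to $z$ say, serves for $\lambda'$ arbitrarily close to $\lambda$. Hence $g_\lambda(z)=g_\lambda(x)$ and $\|z-x^0\|>\|x-x^0\|$.

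The difference $\|z-x^0\|-\|x-x^0\|$ is positive, is at most $\|z-x\|\le2$, and has the parity of $\|z-x\|$. It therefore equals $\|z-x\|$, and the move to $z$ has slope $\lambda$. Thus $y=x^{i+1}$ satisfies
$$\lambda\|y-x\|\le g(x)-g(y)\le\lambda(\|y-x^0\|-\|x-x^0\|)\le\lambda\|y-x\|.\tag{3.2}$$
Equality holds throughout. So $y$ minimizes $g_\lambda$, and the first equation of (3.1) follows by summation.

Finally, $x^T$ minimizes both $g$ and some $g_\lambda$ with $\lambda>0$. It is therefore a minimizer of $g$ nearest to $x^0$. □

In particular, under (LG), for any steepest move from $x$ to $y$ there is a minimizer $z$ with
$$\|x-y\|+\|y-z\|=\|x-z\|=d(x).\tag{3.3}$$

**Proposition 3.2:** *Let $1/2\le\theta\le1$ and $K\ge1$, and let $g:\{0,1\}^E\to\{0,\dots,K\}$ be BS-convex. Then $G(\theta)$ takes at most $1+n\ln K$ iterations.*

Proof: Let $\lambda>0$ be the maximum slope at the current point $x$. Then $x$ is a local minimizer of $g+\lambda\|\cdot-x\|$, and hence a minimizer. So $g(x)-\min g\le\lambda n$. The chosen move has score at least $\lambda$, and hence gain at least $\lambda$. Each iteration thus multiplies the integer $g(x)-\min g$ by at most $1-1/n$. □

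## 4. The Separable Case

In this section $g$ is a separable convex function $w(x)=\sum_e w_e(x(e))$ restricted to a finite jump system $F$.

**Theorem 4.1:** *For $1/2\le\theta\le1$, every run of $G(\theta)$ from $x^0$ takes at most $\lfloor 3d(x^0)/2\rfloor$ iterations.*

Proof: The *cost* of a step $s$ at $x$ is $w(x+s)-w(x)$. For an odd nondecreasing function $\varphi$, let $w^\varphi$ be a separable convex function with
$$w_e^\varphi(i+1)-w_e^\varphi(i)=\varphi\big(w_e(i+1)-w_e(i)\big)\qquad(i\in\mathbf Z).\tag{4.1}$$
This replaces each cost $\kappa$ by $\varphi(\kappa)$. Now $\kappa\ge0$ implies $\varphi(\kappa)\ge0$, and $\kappa+\kappa'\ge0$ implies $\varphi(\kappa)+\varphi(\kappa')\ge0$. By Theorem 2.1(b), every minimizer of $w$ over $F$ minimizes $w^\varphi$ over $F$. If $\varphi$ is strictly increasing, both implications reverse, and the two functions have the same minimizers.

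Put $\delta(x)=w^{\mathrm{sgn}}(x)-\min_F w^{\mathrm{sgn}}$. A step changes $w^{\mathrm{sgn}}$ by at most one, so $0\le\delta(x)\le d(x)$ on $F$. It suffices to show that every iteration, from $x$ to $y$ say, decreases
$$\Psi=d/2+\delta\tag{4.2}$$
by at least one.

If the move is single, it is steepest because $\theta\ge1/2$. Then $d$ decreases by one by (3.3), and $\delta$ decreases by one.

Otherwise write $y=x+s+s'$. Let $-a$ be the cost of $s$ at $x$, and let $b$ be the cost of $s'$ at $x+s$. We may assume $-a\le b$; for $s=s'$ this holds by convexity. The gain $\gamma=a-b$ is positive, so $a>0$. Since $\theta\le1$, no move from $x$ gains more than $\gamma$.

**[Case 1]:** $b<0$. Here $\delta$ decreases by two, and $d$ increases by at most two.

**[Case 2]:** $b\ge0$ and $x+s\in F$. Then $a\le\gamma$, so $b=0$ and the move to $x+s$ is steepest. Hence $d(y)\le d(x+s)+1=d(x)$, and $\delta$ decreases by one.

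**[Case 3]:** $b\ge0$ and $x+s\notin F$. Here $\delta$ does not increase. We prove $d(y)\le d(x)-2$ by changing the objective until the move becomes steepest.

Let $\chi(z)=1$ if $s\in\mathrm{St}(x,z)$, and $\chi(z)=0$ otherwise. Put
$$w'(z)=w(z)+2\varepsilon\|z-x\|-\varepsilon\chi(z).\tag{4.3}$$
This function is separable convex on $\mathbf Z^E$. For small $\varepsilon>0$, each of its minimizers over $F$ is a minimizer of $w$ nearest to $x$.

Under $w'$ the two costs of our move are $-a'$ and $b'$, where $a'=a-\varepsilon$ and $b'=b+2\varepsilon$. For small $\varepsilon$ we have $0<b'<a'$. Every double move gains at most $\gamma'=\gamma-3\varepsilon=a'-b'$. Since $x+s\notin F$, every single move gains at most $\gamma-2\varepsilon<a'$.

Now let $\varphi(\kappa)=\kappa$ for $|\kappa|<a'$, and $\varphi(\kappa)=\kappa+2a'\,\mathrm{sgn}\,\kappa$ otherwise. Under $(w')^\varphi$ our move gains $\gamma'+2a'$, while a single move still gains less than $a'$. A double move has at most one $w'$-cost that is $\le-a'$, so it gains at most $\gamma'+2a'$. Our move is therefore steepest for $(w')^\varphi$.

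By (3.3), some minimizer $z$ of $(w')^\varphi$ satisfies $\|y-z\|=\|x-z\|-2$. This $z$ minimizes $w'$, so it minimizes $w$ and $\|x-z\|=d(x)$. □

**Theorem 4.2:** *Let $1/2<\theta\le1$ and $j\ge0$. There is a linear function on an integral bisubmodular polyhedron, with a unique minimizer at distance $d=2j+1$ from the initial point, for which every run of $G(\theta)$ takes $3j+1=\lfloor3d/2\rfloor$ iterations. In each of the first $j$ iterations both steps lead away from the minimizer.*

Proof: Identify sets with their characteristic vectors. Let $E$ be the disjoint union of $A=\{1,\dots,2j\}$ and a set $B$ with $|B|=d$. Let $F$ consist of all subsets of odd size at most $d$, together with the sets $A_i=\{1,\dots,2i\}$ for $0\le i\le j$.

To check (2-SA), let $x,y\in F$, $s\in\mathrm{St}(x,y)$ and $v=x+s\notin F$. Every step from $A_i$ inside $\{0,1\}^E$ stays in $F$, so $x$ has odd size and $v$ has even size. If $|v|<d$, any step from $v$ toward $y$ enters $F$. If $|v|=d+1$, delete an element of $v\setminus y$. By Theorem 2.1(a), $F$ is an integral bisubmodular polyhedron.

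Choose $\omega$ with $1/(2\theta)<\omega<1$, and put $w(x)=-\omega x(A)-x(B)$. The unique minimizer is $B$. Start at $A_0=\emptyset$.

At $A_i$ with $i<j$, the move to $A_{i+1}$ has score $2\theta\omega>1$, and every other move has score at most one. At $A_j$ the algorithm adds an element of $B$. From then on, every move of positive gain exchanges an element of $A$ for one of $B$, and $2j$ such moves follow. □

Thus the direction property of [1, Theorem 5.2] has no analogue for best improvement. In this example $G(1/2)$ takes only $j+1$ iterations.

## 5. A BS-Convex Function along a Long Path

A *path of spread $k$* is a sequence $z_0,\dots,z_M$ in $\{0,1\}^E$ such that consecutive points are at distance one and
$$\|z_i-z_j\|\ge\min\{|i-j|,k\}\qquad\text{for all }i,j.\tag{5.1}$$
Its length is $M$. Long paths of this kind are classical [10, 11]. We include a short construction that suffices here.

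**Lemma 5.1:** *For all large $n$, the cube $\{0,1\}^E$ contains a path of spread $k$ whose length is*

(a) *at least $2^n/n^{O(k)}$, if $k$ is fixed;*

(b) *at least $2^{\lfloor n/33\rfloor}$, if $k\le n/70$.*

Proof: Let $V(m,\rho)$ be the size of a Hamming ball of radius $\rho$ in $\{0,1\}^m$. Suppose that $m\ge2$, $m+8l\le n$ and
$$2^l>V(m,k+2)\,V(l,k-1).\tag{5.2}$$
We construct a path of length at least $2^m$.

Take a Hamiltonian path $v_0,\dots,v_{2^m-1}$ of $\{0,1\}^m$. By (5.2) we can greedily choose $C_i\in\{0,1\}^l$ so that $\|C_i-C_j\|\ge k$ whenever $0<\|v_i-v_j\|\le k+2$. Let $W_i$ be $C_i$ followed by its complement. Then $W_i$ has $l\ge k$ ones. For $i,j$ as above, at least $k$ of these ones are zeros of $W_j$.

Use $m$ coordinates to hold a position $v_i$, and four registers of $2l$ coordinates each, numbered modulo 4. Stage $i$, for $1\le i\le2^m-2$, begins at position $v_i$, with $W_{i-1}$ in register $i-1$, $W_i$ in register $i$, and zeros elsewhere. Changing one coordinate at a time, it clears register $i-1$, moves to position $v_{i+1}$, and writes $W_{i+1}$ in register $i+1$.

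Let $z$ be a point of stage $i$ and $z'$ a point of stage $j$, with $\|z-z'\|<k$. Register $i$ of $z$ holds $W_i$. So register $i$ of $z'$ is nonzero, and its ones are among those of some $W_{i'}$ with $|i'-j|\le1$. We have $\|v_i-v_{i'}\|\le1+(k-1)+2$, so the choice of the words forces $i'=i$. Hence $|i-j|\le1$. No coordinate changes twice in two consecutive stages, and (5.1) follows.

For (a), take $l=\lceil(2k+2)\log_2n\rceil$ and $m=n-8l$; the right side of (5.2) is at most $n^{2k+1}$. For (b), take $m=\lfloor n/33\rfloor$ and $l=4m$. Then $k\le l/8$, and the entropy bound gives $V(l,k-1)<2^{3m}$. □

Call a point of $\{0,1\}^E$ *even* or *odd* according to its coordinate sum. Let $r\ge1$ be an integer, and put $R=2r+1$ and $k=2R+3$. Take a path $z_0,\dots,z_{2N}$ of spread $k$. After reflecting one coordinate if necessary, $z_0$ is odd. Put
$$y_t=z_{2t},\qquad x_t=z_{2t-1},\qquad Y=\{y_0,\dots,y_N\}.$$
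The points $y_t$ are odd and the points $x_t$ are even.

Let $c_0\ge\dots\ge c_N$ be positive even integers, and put $c_{N+1}=0$. For $x\in[0,1]^E$ define
$$\alpha_t(x)=\tfrac12(R-\|x-y_t\|),\qquad m_t(x)=\max\{0,\alpha_0(x),\dots,\alpha_t(x)\},\tag{5.3}$$
$$h(x)=\sum_{t=0}^N(c_t-c_{t+1})\,m_t(x).\tag{5.4}$$
Each $\alpha_t$ is affine on $[0,1]^E$ and takes integer values at even points. Hence $h$ is convex. Also $0\le h\le H$, where $H=Rc_0/2$. Define an integer-valued function on $\{0,1\}^E$ by
$$g(x)=\begin{cases}h(x)&\text{if $x$ is even or }x\in Y,\\ 3H&\text{otherwise.}\end{cases}\tag{5.5}$$

**Theorem 5.2:** *The function $g$ is BS-convex.*

We need two lemmas. Let $\Delta_t=\{x\in[0,1]^E:\|x-y_t\|\le1\}$. This is the simplex spanned by $y_t$ and the $n$ even points adjacent to it.

**Lemma 5.3:** *The function $h$ is affine on each $\Delta_t$. More precisely, on $\Delta_t$ we have*
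$$m_i=0\ \ (i<t-r),\qquad m_i=\alpha_i\ \ (t-r\le i\le t),\qquad m_i=\alpha_t\ \ (i>t).\tag{5.6}$$

Proof: By (5.1), $\alpha_i(y_t)=r+\frac12-|i-t|$ if $|i-t|\le r$, and $\alpha_i(y_t)\le-\frac12$ otherwise. On $\Delta_t$ each $\alpha_i$ differs from $\alpha_i(y_t)$ by at most $\frac12$. This gives (5.6). □

**Lemma 5.4:** *Let $x,x'$ be even points with $\|x-x'\|=4$. One can swap their values in two of the four coordinates where they differ so that the resulting points $\hat x,\hat x'$ satisfy*
$$h(\hat x)+h(\hat x')\le h(x)+h(x').\tag{5.7}$$

Proof: Near $x$ and $x'$ we express $h$ as the optimal value of an integer flow problem in a bidirected network. We then use an alternating-path argument, as Murota [14] does for graph factors.

Let $Q$ be the set of the 16 vertices of the face spanned by $x$ and $x'$. If no $\alpha_t$ is positive anywhere on $Q$, then $h=0$ on $Q$ and we are done. Otherwise let $a$ and $b$ be the least and the greatest $t$ for which $\alpha_t$ is positive somewhere on $Q$. Then
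$$\|y_a-y_b\|\le2(R-1)+4<k.$$
By (5.1), the path changes no coordinate twice between $y_a$ and $y_b$.

For $a<t\le b$, let $P_t$ be the pair of coordinates in which $y_{t-1}$ and $y_t$ differ. These pairs are disjoint. Let $P_*$ be the rest of $E$. For $v\in Q$, let $\nu_t(v)$ and $\nu_*(v)$ count the coordinates of $P_t$ and $P_*$, respectively, in which $v$ differs from $y_a$. Then
$$\alpha_t(v)-\alpha_{t-1}(v)=\nu_t(v)-1,\qquad \alpha_a(v)+\alpha_b(v)=R-(b-a)-\nu_*(v).\tag{5.8}$$
Consider the following system in $v\in Q$ and nonnegative integers $u_t,q_t$ $(a\le t\le b)$:
$$q_t-q_{t-1}-u_t+\nu_t(v)=1\qquad(a<t\le b),\tag{5.9}$$
$$2u_a+\sum_{t=a+1}^b u_t-q_a-q_b+\nu_*(v)=R-(b-a).\tag{5.10}$$

**Claim.** For even $v\in Q$, the minimum of $\sum_t c_tu_t$ subject to (5.9) and (5.10) is $h(v)$.

(Proof of Claim) Put $U_t=u_a+\dots+u_t$. By (5.8), the equations (5.9) say that $U_t-q_t-\alpha_t(v)$ does not depend on $t$. Equation (5.10) then says that this constant is zero. Thus the solutions correspond to the nondecreasing sequences of nonnegative integers with $U_t\ge\alpha_t(v)$. The least such sequence is $U_t=m_t(v)$, which is integral because $v$ is even. The objective equals
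$$\sum_{t=a}^{b-1}(c_t-c_{t+1})U_t+c_bU_b,$$
so the least sequence is optimal. Its value is $h(v)$, since $m_t(v)=0$ for $t<a$ and $m_t(v)=m_b(v)$ for $t>b$. //

Write the system as $A\xi=\beta$, where $\xi$ consists of $u$, $q$ and the four free coordinates of $v$. The column of each coordinate of $v$ has $L_1$-norm one. Every other column has $L_1$-norm two, also when $a=b$.

Let $\xi$ and $\xi'$ be optimal solutions for $v=x$ and $v=x'$. For each variable $j$, take $|\xi'_j-\xi_j|$ copies of the signed column $\mathrm{sgn}(\xi'_j-\xi_j)A_j$. These copies sum to zero. Split each copy into one or two signed unit vectors, according to its norm, and match all these unit vectors in cancelling pairs.

Form a multigraph with the copies as nodes and the matched pairs as edges. Exactly four nodes have degree one, and the others have degree two. So some component is a path. Let $\eta_j$ be $\mathrm{sgn}(\xi'_j-\xi_j)$ times the number of copies of column $j$ on this path.

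Then $A\eta=0$, each $\eta_j$ lies between $0$ and $\xi'_j-\xi_j$, and $\eta$ changes exactly two coordinates of $v$. Hence $\xi+\eta$ and $\xi'-\eta$ solve the system and have the same total cost as $\xi$ and $\xi'$. Their $v$-parts $\hat x$ and $\hat x'$ are even, and the claim gives (5.7). □

**Proof of Theorem 5.2:** On $\{0,1\}^E$ every separable function is affine. By Proposition 2.2, it suffices to show for each linear $p$ that every local minimizer $x$ of $g_p=g+p$ is a minimizer. Suppose that $x$ is not, and let $z$ be a minimizer. Then $\|x-z\|\ge3$.

Call the odd points outside $Y$ *high*. If a high point is a local minimizer, then changing any one of its coordinates increases $p$ by at least $2H$. If $x$ were high, this would give $g_p(z)-g_p(x)\ge6H-3H>0$. If $z$ were high, one or two steps from $x$ toward $z$ would reach an even point and decrease $g_p$ by at least $2H-H>0$. Both are impossible. So $g_p$ agrees with the convex function $h+p$ at $x$ and $z$.

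Suppose that $x=y_t$. By Lemma 5.3, $x$ minimizes $h+p$ on $\Delta_t$, which is a neighborhood of $x$ in $[0,1]^E$. By convexity $g_p(x)\le g_p(z)$, a contradiction. Hence $x$ is even.

Some even point $z'$ satisfies $g_p(z')<g_p(x)$. If $z$ is even, take $z'=z$. If $z=y_t$, consider the point at distance one from $z$ on the segment $[z,x]$. There $h+p$ is less than $g_p(x)$. This point is a convex combination of the even vertices of $\Delta_t$, so by Lemma 5.3 one of them serves as $z'$.

Let $j=\|x-z'\|/2$. Among the sequences $x=v_0,v_1,\dots,v_j=z'$ in $\{0,1\}^E$ with consecutive distances two, choose one that minimizes $\sum_ig_p(v_i)$. For $0<i<j$, apply Lemma 5.4 to $v_{i-1}$ and $v_{i+1}$. The swap preserves the sum of the two $p$-values, and either resulting point can replace $v_i$. Therefore
$$2g_p(v_i)\le g_p(v_{i-1})+g_p(v_{i+1}).\tag{5.11}$$
The sequence $g_p(v_i)$ is convex and ends below its first term. Hence $g_p(v_1)<g_p(x)$, which contradicts local minimality. □

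## 6. Lower Bounds for the Greedy Algorithms

**Theorem 6.1:** *Fix $\theta>0$ with $\theta\ne1/2$. There are constants $C$ and $R$ such that, for all large $n$, some BS-convex function $g:\{0,1\}^E\to\mathbf Z$ and some point $x^0$ with $d(x^0)=R$ have the following property.*

(a) *If $\theta>1/2$, every run of $G(\theta)$ from $x^0$ takes at least $2^n/n^C$ iterations, and no tie occurs in these iterations. For $\theta=1$ one can take $R=3$.*

(b) *If $\theta<1/2$, some run of $G(\theta)$ from $x^0$ takes at least $2^n/n^C$ iterations.*

Proof: We use the function (5.5) and the initial point $x^0=y_{r+1}$.

We first show that $d(y_t)=R$ whenever $n\ge2k+R$. Change $R$ coordinates of $y_t$ that the path leaves fixed during the $k$ steps before and the $k$ steps after $y_t$. The new point is even, and by (5.1) it is at distance at least $R$ from all of $Y$. So $g$ vanishes there. On the other hand $g\ge0$, and $g>0$ at distance less than $R$ from $y_t$.

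For $r\le t\le N$, (5.6) gives
$$g(y_t)=\tfrac12c_{t-r}+c_{t-r+1}+\dots+c_t.\tag{6.1}$$
For $r\le t<N$ it also shows that every single move from $y_t$ gains at most
$$g(y_t)-g(x_{t+1})=\tfrac12c_{t-r}.\tag{6.2}$$
From (6.1) we get
$$g(y_t)-g(y_{t+1})=\tfrac12(c_{t-r}+c_{t-r+1})-c_{t+1}\ge0.\tag{6.3}$$
Every point at distance two from $y_t$, other than $y_{t\pm1}$, has value $3H$. So for $r<t<N$, the only double move from $y_t$ that can have positive gain leads to $y_{t+1}$.

Choose $\varepsilon\in(0,1/2)$ so that $\theta(2-3\varepsilon)>1$ in case (a), and $\theta<1/2-\varepsilon$ in case (b). Put $D=2/\varepsilon$, and let $r$ be any positive integer with $D^{-1/r}\ge1-\varepsilon/2$. Define
$$c_t=2\lfloor D^{1+(N-t)/r}\rfloor\qquad(0\le t\le N).\tag{6.4}$$
Rounding down loses at most a fraction $\varepsilon/2$ of each value. Hence, for indices in $\{0,\dots,N\}$,
$$c_{t+1}\ge(1-\varepsilon)c_t,\qquad c_{t+r}\le\varepsilon c_t.\tag{6.5}$$
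Let $r<t<N$.

**[Case 1]:** $\theta>1/2$. By (6.3) and (6.5), the move from $y_t$ to $y_{t+1}$ has score at least
$$\tfrac12\theta(2-3\varepsilon)c_{t-r}>\tfrac12c_{t-r}.$$
By (6.2) it is the unique move of maximum score. So every run passes through $y_{r+1},\dots,y_N$.

For $\theta=1$ we may instead take $r=1$ and $c_t=2\cdot3^{N-t}$. Then (6.3) exceeds (6.2) by $c_t/2-c_{t+1}>0$.

**[Case 2]:** $\theta<1/2$. At $y_t$ the move to $y_{t+1}$ has score less than $c_{t-r}/2$. By (6.2), the algorithm may move to $x_{t+1}$.

At $x_{t+1}$ every single move leads to $y_t$, to $y_{t+1}$, or to a point of value $3H$. Only the move to $y_{t+1}$ has positive gain, and this gain is
$$\tfrac12c_{t-r+1}-c_{t+1}\ge(\tfrac12-\varepsilon)c_{t-r+1}.\tag{6.6}$$
By (5.6), $m_i(x_{t+1})=0$ for $i\le t-r$. A double move leads to an even point and decreases each remaining $m_i$ by at most one. Its score is therefore at most $\theta c_{t-r+1}$, which is less than (6.6). So the algorithm moves to $y_{t+1}$.

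In both cases we obtain at least $N-r-1$ iterations. Fix $r$ depending only on $\theta$. Lemma 5.1(a) then allows $N\ge2^n/n^{O(1)}$, and $g$ is BS-convex by Theorem 5.2. □

On these same instances $G(1/2)$ stops within $R$ iterations, by Theorem 3.1. For $\theta=1$ the distance three cannot be reduced, since best improvement stops after at most one iteration when $d\le2$. No run visits a point twice, so the number of iterations is the largest possible up to a polynomial factor.

By Proposition 3.2, for $1/2<\theta\le1$ an exponentially long run on an integer-valued function requires a doubly exponential range of values. The last theorem shows that this proposition is tight.

**Theorem 6.2:** *Fix $\theta\in(1/2,1]$. Let $n$ be large, and let $K$ be an integer with $n^2\le K\le2^{2^{n/34}}$. The maximum number of iterations of $G(\theta)$ on BS-convex functions $g:\{0,1\}^E\to\{0,\dots,K\}$ is $\Theta(n\log K)$. The lower bound holds under every tie-breaking rule.*

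Proof: The upper bound is Proposition 3.2. For the lower bound, use (6.4) with
$$r=\lfloor n/300\rfloor,\qquad N=\lfloor r(\log_D(K/n)-1)\rfloor.$$
For large $n$ we have $D^{-1/r}\ge1-\varepsilon/2$, $k=4r+5\le n/70$, and
$$2N\le n\log_2K\le2^{\lfloor n/33\rfloor}.$$
So Lemma 5.1(b) supplies the path. The values of $g$ are at most
$$3H\le3R\,D^{1+N/r}\le3RK/n\le K.$$
By Case 1 of the preceding proof, every run from $y_{r+1}$ takes at least $N-r-1$ iterations. Since $K/n\ge\sqrt K$, this number is $\Omega(n\log K)$. □

We do not know whether a suitable tie-breaking rule makes $G(\theta)$ take polynomially many iterations on BS-convex functions on $\{0,1\}^E$ when $\theta<1/2$.

## References

[1] K. Ando, S. Fujishige and T. Naitoh: A greedy algorithm for minimizing a separable convex function over an integral bisubmodular polyhedron. *J. Oper. Res. Soc. Japan* 37 (1994), 188–196.

[2] K. Ando, S. Fujishige and T. Naitoh: A greedy algorithm for minimizing a separable convex function over a finite jump system. *J. Oper. Res. Soc. Japan* 38 (1995), 362–375.

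[3] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM J. Discrete Math.* 8 (1995), 17–32.

[4] N. Cheung, T. Chin, G. Liu and C. Vinzant: Valuated delta matroids and principal minors of Hermitian matrices. arXiv:2507.16275 (2025).

[5] D. A. Cohen, M. C. Cooper, A. Kaznatcheev and M. Wallace: Steepest ascent can be exponential in bounded treewidth problems. arXiv:1911.08600 (2019).

[6] S. Fujishige: Bisubmodular polyhedra, simplicial divisions, and discrete convexity. *Discrete Optim.* 12 (2014), 115–120.

[7] S. Fujishige and S. B. Patkar: The box convolution and the Dilworth truncation of bisubmodular functions. Report No. 94823, Forschungsinstitut für Diskrete Mathematik, Universität Bonn (1994). See also K. Murota and A. Tamura: Recent progress on integrally convex functions. *Japan J. Indust. Appl. Math.* 40 (2023), 1445–1499.

[8] J. Horn, D. E. Goldberg and K. Deb: Long path problems. *Lecture Notes in Computer Science* 866 (1994), 149–158.

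[9] Y. Iwamasa: Towards discrete convex analysis over classical root systems. arXiv:2608.16090 (2026).

[10] V. Klee: A method for constructing circuit codes. *J. ACM* 14 (1967), 520–528.

[11] R. C. Singleton: Generalized snake-in-the-box codes. *IEEE Trans. Electronic Computers* EC-15 (1966), 596–602.

[12] N. Minamikawa: Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids. arXiv:2206.10439 (2022).

[13] N. Minamikawa and A. Shioura: Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems. *J. Oper. Res. Soc. Japan* 64 (2021), 45–60.

[14] K. Murota: M-convex functions on jump systems: A general framework for minsquare graph factor problem. *SIAM J. Discrete Math.* 20 (2006), 213–226.

[15] K. Murota and A. Shioura: Note on minimization of quasi M$^\natural$-convex functions. arXiv:2305.17849 (2023).

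[16] A. Shioura: M-convex function minimization under L1-distance constraint. arXiv:1809.03126 (2018).
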